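# Optimal Collapsing of Parental Sets: A Complete Criterion and the Fewest Covariates That Determine All Possible Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal DAG is known only up to Markov equivalence, IDA reports one effect for each possible parental set of the treatment. Liu et al. (2020) characterized the neighbors of the treatment in a CPDAG that can be subtracted from all of these sets. In this paper, we give a necessary and sufficient criterion for subtracting an arbitrary set, parents included, under any consistent combination of direct, ancestral and non-ancestral background knowledge. There is a unique largest subtractable set. It can be found in polynomial time, and in linear time for maximal PDAGs. We then show that, for an unidentifiable effect, the set $\mathbf R$ of retained covariates is essentially optimal among all methods. Covariate adjustment needs $|\mathbf R|$ covariates. Arbitrary identification formulas need $|\mathbf R|$ or $|\mathbf R|-1$, and a graphical condition decides which. Finally, we list the distinct possible effects with polynomial delay.

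## 1 INTRODUCTION

Observational data usually determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class, which is represented by a completed partially directed acyclic graph (CPDAG). The effect of a treatment $X$ on a target $Y$ can differ across the class. The IDA framework (Maathuis et al., 2009) therefore adjusts for each possible parental set of $X$ in turn.

Liu et al. (2020) asked which variables can be subtracted from all of these sets at once. Their main theorem states that a neighbor $Z$ of $X$ can be subtracted exactly when every partially directed path from $Z$ to $Y$ contains $X$. For parents of $X$, their condition is only sufficient. They left the extension to maximal PDAGs and the study of maximal subtractable sets to future work.

Related work has improved IDA in other respects. Perković et al. (2017) and Fang & He (2020) treat maximal PDAGs, and Fang et al. (2025) treat ancestral knowledge, which a maximal PDAG cannot always express. Witte et al. (2020) replace parental sets with the variance-optimal sets of Henckel et al. (2022). Guo & Perković (2021) list the possible effects in a maximal PDAG without duplicates. Deng et al. (2026) reduce a CPDAG to a subgraph that preserves maximum likelihood estimates. Minimum adjustment sets for a single DAG are given by van der Zander et al. (2019). To our knowledge, none of these works characterizes the uniformly subtractable sets, or determines how many covariates are needed to obtain all possible effects.

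We solve both problems under arbitrary pairwise background knowledge. Theorem 1 characterizes every uniformly subtractable set and contains the main theorem of Liu et al. as a special case. Theorems 2 and 3 remove the restriction to parental sets, and even to adjustment, and give the exact number of covariates required. Theorems 4 and 5 give the algorithms. All proofs are in Appendix A.

## 2 PRELIMINARIES

### 2.1 NOTATION AND DEFINITIONS

We write $pa$, $ne$ and $an$ for parents, undirected neighbors and ancestors. A path is *partially directed* if each edge is undirected or points forward. Paths of length zero are allowed. A path *avoids* a set if none of its vertices, endpoints included, lies in that set.

Throughout, $\mathcal G^*$ is a CPDAG on $\mathbf V$ with $n$ vertices and $m$ edges, $[\mathcal G^*]$ is its equivalence class, and $X\ne Y$ are vertices. Let $\mathbf C$ be the chain component of $X$, and put
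$$\Pi=pa(X,\mathcal G^*),\qquad \mathbf N=ne(X,\mathcal G^*).$$

Let $\mathbf A$ be the set of vertices with a partially directed path to $X$ or $Y$ in $\mathcal G^*$. The *moral graph* $\mathcal G^m$ is the undirected graph on $\mathbf A$ in which two vertices are joined if, in $\mathcal G^*$, they are adjacent or have a common child in $\mathbf A$ (cf. Frydenberg, 1990).

### 2.2 BACKGROUND KNOWLEDGE

*Pairwise background knowledge* is a set of statements of the forms "$U$ is a parent of $V$", "$U$ is an ancestor of $V$" and "$U$ is not an ancestor of $V$". Let $\mathcal D$ be the set of DAGs in $[\mathcal G^*]$ that satisfy them. We assume $\mathcal D\neq\emptyset$. If only the first form occurs, $\mathcal D$ is represented by a *maximal PDAG* $\mathcal H$, whose directed edges are those shared by all members of $\mathcal D$ (Meek, 1995).

### 2.3 THE IDA FRAMEWORK

Let
$$\mathcal P=\{pa(X,\mathcal G)\mid\mathcal G\in\mathcal D\},\qquad \mathcal W=\{\mathbf P\in\mathcal P\mid Y\notin\mathbf P\}.$$
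We assume $\mathcal W\ne\emptyset$, since otherwise there is nothing to adjust for. A *possible parent* is a vertex that lies in some member of $\mathcal P$.

Let $\mathcal F$ be the family of strictly positive densities that are Markovian to the DAGs in $[\mathcal G^*]$, with each variable taking values in a finite set or a Euclidean space. If $X$ has parental set $\mathbf P$, then $f(y\mid do(x))$ equals (Pearl, 2009)
$$\theta_{\mathbf P}(f)=\begin{cases}\int f(y\mid x,\mathbf p)f(\mathbf p)\,d\mathbf p,& Y\notin\mathbf P,\\ f(y),&Y\in\mathbf P.\end{cases}$$
The functionals $\theta_{\mathbf P}$ on $\mathcal F$, for $\mathbf P\in\mathcal P$, are the *possible effects*. The effect is *identifiable* if they all coincide.

In the first case of the formula, $\mathbf P$ can be replaced by any *back-door adjustment set*. This is a subset of $\mathbf V\setminus\{X,Y\}$ that contains no descendant of $X$ and blocks every path from $X$ to $Y$ beginning with an arrow into $X$.

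## 3 UNIFORM COLLAPSIBILITY WITH BACKGROUND KNOWLEDGE

We first collapse one parental set, then all of them together. We then compare the result with every other way of choosing covariates.

### 3.1 COLLAPSIBILITY

For $\mathbf S\subseteq\Pi\cup\mathbf N$, define
$$r(\mathbf S)=\{Z\in\mathbf S\mid \text{some path from $Z$ to $Y$ in $\mathcal G^m$ meets $\mathbf S\cup\{X\}$ only in $Z$}\}.$$
In particular, $r(\mathbf S)=\{Y\}$ when $Y\in\mathbf S$.

**Proposition 1**

*(a) Let $\mathcal G\in\mathcal D$ and $Y\notin\mathbf P=pa(X,\mathcal G)$. Then $\mathbf P\setminus\mathbf Z$ is a back-door adjustment set in $\mathcal G$ if and only if $\mathbf Z\cap r(\mathbf P)=\emptyset$.*

*(b) For $\mathbf P,\mathbf P'\in\mathcal P$, we have $\theta_{\mathbf P}=\theta_{\mathbf P'}$ if and only if $r(\mathbf P)=r(\mathbf P')$.*

Part (a) restates Proposition 1 of Liu et al. (2020) in one undirected graph that serves the whole class. Part (b) is related to Corollary 8 of Guo & Perković (2021).

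### 3.2 UNIFORM COLLAPSIBILITY

**Definition 1 (Uniform Collapsibility)** *$\mathcal W$ is uniformly collapsible over $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ if $pa(X,\mathcal G)\setminus\mathbf Z$ is a back-door adjustment set in every $\mathcal G\in\mathcal D$ with $Y\notin pa(X,\mathcal G)$. We then call $\mathbf Z$ uniformly subtractable.*

This is the notion of Liu et al., with $\mathcal D$ in place of $[\mathcal G^*]$ and with empty subtractions allowed. It may involve exponentially many parental sets. The next result provides one decisive set for each vertex.

**Proposition 2**

*(a) $\mathcal P$ is closed under intersection. Hence, if some member of $\mathcal P$ contains $\mathbf S$, there is a least such member $\langle\mathbf S\rangle$. In polynomial time, one can compute $\langle\mathbf S\rangle$ or find that it does not exist.*

*(b) Write $\mathbf P_0=\langle\emptyset\rangle$ and $\mathbf P_Z=\langle\{Z\}\rangle$. If $Z\neq Z'$ are possible parents outside $\mathbf P_0$, then $Z'\notin\mathbf P_Z$ or $Z\notin\mathbf P_{Z'}$.*

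*(c) For a maximal PDAG $\mathcal H$, we have $\mathbf P_0=pa(X,\mathcal H)$, and $\mathbf P_Z=\mathbf P_0\cup\{Z\}\cup pa(Z,\mathcal H)$ for every $Z\in ne(X,\mathcal H)$.*

Define the *retained set*
$$\mathbf R=\{Z\neq Y\mid Z\text{ is a possible parent and }Z\in r(\mathbf P_Z)\}.$$

**Theorem 1** *For any pairwise background knowledge and any $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$, the following are equivalent.*

1. *$\mathcal W$ is uniformly collapsible over $\mathbf Z$.*
2. *$\mathcal W$ is uniformly collapsible over each single vertex of $\mathbf Z$.*
3. ***(graphical criterion)*** *For each possible parent $Z\in\mathbf Z$, every path from $Z$ to $Y$ in $\mathcal G^m$ meets $\{X\}\cup(\mathbf P_Z\setminus\{Z\})$.*

*For $Z\in\mathbf N$, the paths of $\mathcal G^m$ in (3) can be replaced by the partially directed paths of $\mathcal G^*$. Moreover, $\mathbf R=\bigcup_{\mathbf P\in\mathcal W}r(\mathbf P)$, and $\mathbf V\setminus(\mathbf R\cup\{X,Y\})$ is the unique maximal uniformly subtractable set.*

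Without background knowledge, a neighbor $Z$ has $\mathbf P_Z=\Pi\cup\{Z\}$, and no partially directed path from $Z$ meets $\Pi$. This recovers Theorem 1 of Liu et al. For parents, (3) replaces the sufficient condition of their Theorem 2 with an exact one. The equivalence of (1) and (2) removes the assumption in their Theorem 3 that one of the two sets consists of neighbors. Their supplement asserts, without proof, that a largest subtractable set exists for CPDAGs.

**Example 1** Let $\mathcal G^*$ consist of the undirected triangles $XAB$ and $XAW$ and the edge $B-Y$. Without knowledge, $\mathbf R=\{A,B,W\}$. If $B$ is known to be an ancestor of $W$, then $\mathcal P=\{\emptyset,\{B\},\{A,B\}\}$, so $\mathbf P_A=\{A,B\}$ and $\mathbf R=\{B\}$. The only directed edges shared by the remaining DAGs are $X\to W$ and $A\to W$. In the maximal PDAG with these two edges, $A$ is not subtractable. Thus the general case does not reduce to that of maximal PDAGs.

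### 3.3 CHARACTERIZATIONS BEYOND PARENTAL SETS

One might hope to measure far fewer than $|\mathbf R|$ covariates by using variables close to $Y$, or by using formulas other than adjustment. The following definition allows both.

**Definition 2 (Sufficiency)** *Let $\mathbf M\subseteq\mathbf V\setminus\{X,Y\}$.*

- *$\mathbf M$ determines $\theta_{\mathbf P}$ if $\theta_{\mathbf P}(f)$ depends on $f\in\mathcal F$ only through its marginal on $\mathbf M\cup\{X,Y\}$. It is sufficient if it determines every possible effect.*
- *$\mathbf M$ adjusts for $\theta_{\mathbf P}$ if some $\mathbf W\subseteq\mathbf M$ satisfies $\theta_{\mathbf P}(f)=\int f(y\mid x,\mathbf w)f(\mathbf w)\,d\mathbf w$ for all $f\in\mathcal F$. It is adjustment sufficient if it adjusts for $\theta_{\mathbf P}$ for every $\mathbf P\in\mathcal W$.*

Every adjustment sufficient set is sufficient, and $\mathbf R$ is adjustment sufficient by Theorem 1.

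**Definition 3 (Gate)** *A vertex $Z\in\mathbf R\setminus\mathbf P_0$ is a gate if, in $\mathcal G^*$, no common neighbor of $Z$ and $X$ has a partially directed path to $Y$ that avoids $\{X\}\cup\mathbf P_Z$.*

**Theorem 2** *Suppose that the effect is not identifiable. Then $\mathbf P_0\subseteq\mathbf R$, and $\mathbf M$ is sufficient if and only if*

1. *$\mathbf M$ contains every vertex of $\mathbf R$ that is not a gate, and*
2. *$\mathbf M$ determines $\theta_{\mathbf P_Z}$ for every gate $Z\notin\mathbf M$.*

*The same holds with "adjustment sufficient" and "adjusts for" in place of "sufficient" and "determines".*

So nothing can substitute for a retained vertex that is not a gate, even if all other variables are measured. The remaining condition consists of at most $|\mathbf N|$ ordinary identification problems, each in a single DAG. Our second main result shows that replacing gates saves at most one variable in total.

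**Theorem 3** *Suppose that the effect is not identifiable.*

*(a) The minimum size of an adjustment sufficient set is $|\mathbf R|$.*

*(b) If there is a gate and every partially directed path from $X$ to $Y$ in $\mathcal G^*$ meets $\mathbf R$, then the minimum size of a sufficient set is $|\mathbf R|-1$. It is attained by $\mathbf R\setminus\{Z\}$ for every gate $Z$. In all other cases, the minimum is $|\mathbf R|$.*

**Example 2** Let $\mathcal G^*$ have edges $A-X-B$ and $A\to Y\leftarrow B$. Then $\mathbf R=\{A,B\}$, and both vertices are gates. Adjustment needs both. However, $\{B\}$ is sufficient, because the effect for the parental set $\{A\}$ is given by the front-door formula through $B$. If the edge $X\to Y$ is added, every method needs both covariates.

Asking only for the unlabeled set $\{\theta_{\mathbf P}(f)\mid\mathbf P\in\mathcal P\}$ does not weaken sufficiency. Suppose that $f_0,f_1$ have the same marginal but different values of $\theta_{\mathbf P}$. Their $k$-fold products then have a common marginal and give $2^k$ different values. For large $k$, these cannot all lie in one set of size at most $|\mathcal P|$.

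For one DAG, a cheapest adjustment set can be found in polynomial time (van der Zander et al., 2019). In contrast, Theorem 3(a) has no tractable weighted analogue unless P = NP.

**Proposition 3** *Given a CPDAG and vertex costs in $\{0,1\}$, it is NP-hard to find a cheapest set that contains a back-door adjustment set for every DAG in the class.*

## 4 ALGORITHM

Applying Theorem 1 directly takes one graph search for each possible parent. For maximal PDAGs, these searches can be combined.

**Theorem 4** *The set $\mathbf R$ can be computed in polynomial time under any pairwise background knowledge. Given a maximal PDAG and its CPDAG, it can be computed in $O(n+m)$ time.*

Call $\mathbf P\in\mathcal P$ *reduced* if $\mathbf P=\langle r(\mathbf P)\rangle$. Algorithm 1 reports one effect for each reduced set.

> **Algorithm 1** Collapsible IDA with pairwise background knowledge
>
> **Require:** A CPDAG $\mathcal G^*$, background knowledge, a treatment $X$ and a target $Y$.
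>
> 1. Start a queue containing $\mathbf P_0$.
> 2. Remove a set $\mathbf P$ from the queue. Report $f(y)$ if $Y\in\mathbf P$. Otherwise, report the adjustment for $r(\mathbf P)$.
> 3. For each $Z\in\mathbf N\setminus\mathbf P$, append $\langle\mathbf P\cup\{Z\}\rangle$ to the queue if it exists, is reduced and has not been queued before.
> 4. If the queue is not empty, return to step 2.

**Theorem 5** *Algorithm 1 reports each distinct possible effect exactly once, with polynomial delay, and uses only covariates in $\mathbf R$.*

For a single treatment and target, this extends the duplicate-free enumeration of Guo & Perković (2021) to ancestral knowledge.

## 5 CONCLUDING REMARKS

We have characterized all uniformly subtractable sets under pairwise background knowledge. When the effect is not identifiable, the retained covariates form a smallest set for adjustment, and no method can save more than one of them.

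This optimality concerns identification over the whole Markov model. Additional covariates may still reduce variance, and we make no claim about finite-sample performance. We have not treated joint interventions or latent confounding.

## References

Andersson, S. A., Madigan, D., and Perlman, M. D. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25, 1997.

Deng, Y., Sun, Y., Li, Z., and Liu, H. Estimate collapsibility of causal effects in completed partial DAGs via strong d-convex hulls. arXiv:2606.08941, 2026.

Dor, D. and Tarsi, M. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

Fang, Z. and He, Y. IDA with background knowledge. *UAI*, 2020.

Fang, Z., Zhao, R., Liu, Y., and He, Y. On the representation of pairwise causal background knowledge and its applications in causal inference. *JMLR*, 26, 2025. arXiv:2207.05067.

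Frydenberg, M. The chain graph Markov property. *Scandinavian Journal of Statistics*, 17, 1990.

Guo, F. R. and Perković, E. Minimal enumeration of all possible total effects in a Markov equivalence class. *AISTATS*, 2021.

Henckel, L., Perković, E., and Maathuis, M. H. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *JRSS B*, 84, 2022.

Lauritzen, S. L. *Graphical Models*. Oxford University Press, 1996.

Liu, Y., Fang, Z., He, Y., and Geng, Z. Collapsible IDA: Collapsing parental sets for locally estimating possible causal effects. *UAI*, 2020.

Maathuis, M. H., Kalisch, M., and Bühlmann, P. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 37, 2009.

Meek, C. Causal inference and causal explanation with background knowledge. *UAI*, 1995.

Pearl, J. *Causality*. Cambridge University Press, 2009.

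Perković, E., Kalisch, M., and Maathuis, M. H. Interpreting and using CPDAGs with background knowledge. *UAI*, 2017.

Shafer, G. and Shenoy, P. P. Probability propagation. *Annals of Mathematics and Artificial Intelligence*, 2, 1990.

Tarjan, R. E. and Yannakakis, M. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13, 1984.

van der Zander, B., Liśkiewicz, M., and Textor, J. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence*, 270, 2019.

Witte, J., Henckel, L., Maathuis, M. H., and Didelez, V. On efficient adjustment in causal graphs. *JMLR*, 21, 2020.

# Supplementary Material

## A PROOFS

### A.1 PRELIMINARIES

We use the following known facts.

**(F1)** $\mathcal G^*$ is a chain graph with chordal chain components, and the vertices of a component have the same parents. The DAGs in $[\mathcal G^*]$ arise by orienting the components independently, without cycles or v-structures (Meek, 1995; Andersson et al., 1997). Hence each $\mathbf P\in\mathcal P$ is the union of $\Pi$ and a clique in $\mathbf N$, and each vertex of $\mathbf P\cap\mathbf C$ is adjacent to all other vertices of $\mathbf P$.

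**(F2)** If a partially directed path from $U$ to $V$ in $\mathcal G^*$ begins with a directed edge, then $U\in an(V,\mathcal G^*)$ (Liu et al., 2020, Lemma 2).

**(F3)** The orientations in (F1) are those induced by *perfect orderings*, in which the earlier neighbors of each vertex form a clique. Maximum cardinality search finds such an ordering in linear time, and it can begin with any clique in any order (Tarjan & Yannakakis, 1984).

**(F4)** A d-separation holds in a DAG if and only if the corresponding separation holds in the moral graph of the smallest ancestral set containing the variables involved. Separation in the moral graph of any ancestral set implies conditional independence (Lauritzen, 1996).

**Lemma 1** *For every $\mathcal G\in[\mathcal G^*]$, the set $\mathbf A$ is ancestral and has moral graph $\mathcal G^m$. A separation among vertices of $an(\{X,Y\},\mathcal G)$ holds in the moral graph of that set if and only if it holds in $\mathcal G^m$.*

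*Proof.* $\mathbf A$ is ancestral by its definition. Let $\mathbf A'$ be ancestral with $an(\{X,Y\},\mathcal G)\subseteq\mathbf A'\subseteq\mathbf A$. We claim that its moral graph is the subgraph of $\mathcal G^m$ induced by $\mathbf A'$.

Two nonadjacent vertices with a common child in $\mathcal G$ form a v-structure, which is also present in $\mathcal G^*$. Conversely, let two vertices have a common child $V\in\mathbf A$ in $\mathcal G^*$. Follow a partially directed path from $V$ to $X$ or $Y$, and take its last vertex in the component of $V$. This vertex is a common child by (F1), and it lies in $an(\{X,Y\},\mathcal G)$ by (F2). The claim follows.

Now delete the vertices of $\mathbf A\setminus an(\{X,Y\},\mathcal G)$ in reverse topological order. Each is childless when deleted, so its neighbors in the current moral graph form a clique. Deleting such a vertex changes no separation among the others. □

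**Lemma 2** *Let $\mathbf S'\subseteq\mathbf S\subseteq\Pi\cup\mathbf N$. Then $r(\mathbf S)\cap\mathbf S'\subseteq r(\mathbf S')$. If $r(\mathbf S)\subseteq\mathbf S'$, then $r(\mathbf S')=r(\mathbf S)$.*

*Proof.* The first statement is immediate. For the second, take a path witnessing $Z\in r(\mathbf S')$. Its last vertex in $\mathbf S$ belongs to $r(\mathbf S)\subseteq\mathbf S'$, so that vertex is $Z$. □

Put $\mathbf T=\mathbf C\cap an(Y,\mathcal G^*)$. A *route* is a chordless path in $\mathbf C$ ending in $\mathbf T$, followed by a directed path of $\mathcal G^*$ to $Y$. Either part may have length zero. By (F1), the second part meets $\mathbf C\cup\Pi$ only in its first vertex. If the first edge of a route points forward in $\mathcal G\in[\mathcal G^*]$, then the whole route is directed, because $\mathcal G$ has no v-structure inside $\mathbf C$.

**Lemma 3** *Let $\Pi\subseteq\mathbf S\subseteq\Pi\cup\mathbf C$ and $V\in\mathbf C\setminus\mathbf S$. If one of the following can be chosen to avoid $\mathbf S$, then all three can: a path from $V$ to $Y$ in $\mathcal G^m$, a partially directed path from $V$ to $Y$ in $\mathcal G^*$, and a route from $V$.*

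*Proof.* A route is partially directed, and a partially directed path to $Y$ is a path of $\mathcal G^m$.

By (F1) and (F2), a vertex $U\in\mathbf C\setminus\mathbf T$ has no child in $\mathcal G^*$ that lies in $\mathbf A$. Its neighbors in $\mathcal G^m$ therefore lie in $ne(U,\mathcal G^*)\cup\Pi$. Since $Y\notin\mathbf C\setminus\mathbf T$, a path of $\mathcal G^m$ from $V$ to $Y$ that avoids $\mathbf S$ follows undirected edges of $\mathbf C$ until it reaches $\mathbf T$. Shorten this part to a chordless path, and append a directed path to $Y$. □

The *unit model* on a set of edges of $\mathcal G\in[\mathcal G^*]$ is the linear model with coefficient one on those edges, coefficient zero on all others, and independent standard normal errors. Its density lies in $\mathcal F$, whether or not $\mathcal G\in\mathcal D$. The next lemma adapts the classical bow example (Pearl, 2009).

**Lemma 4** *Let $\mathcal G\in[\mathcal G^*]$ contain $Z\to X$ and directed paths $\alpha$ from $Z$ to $W$, $\beta$ from $X$ to $W$, and $\gamma$ from $W$ to $Y$. Suppose that $W\notin\{Z,X\}$ and that $\alpha$ and $\beta$ share only $W$. Suppose also that $\mathbf P\in\mathcal P$ meets the union of the three paths exactly in $Z$. If no vertex of $\alpha$ or $\beta$ before $W$ lies in $\mathbf M$, then $\mathbf M$ does not determine $\theta_{\mathbf P}$.*

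*Proof.* Start with the unit model on $Z\to X$ and the three paths. Change the coefficients on the last edges of $\alpha$ and $\beta$ to $-2b$ and $b$, respectively. For small $|b|$, choose the error variance of $W$ so that $\operatorname{var}(W)=1$.

Since $\operatorname{cov}(X,Z)=1$ and $\operatorname{var}(X)=2$, we have $\operatorname{cov}(X,W)=-2b+2b=0$. So the law of $(X,W)$ does not depend on $b$. The later variables on $\gamma$ are generated from $W$ by fixed equations, and the variables off the paths are independent errors. Thus the marginal on $\mathbf M\cup\{X,Y\}$ does not depend on $b$.

However, $E(Y\mid x,\mathbf p)=bx-2bz$, so $\theta_{\mathbf P}$ has mean $bx$. □

### A.2 PROOF OF PROPOSITION 1

*Proof.* (a) Proposition 1 of Liu et al. (2020) states that $\mathbf P\setminus\mathbf Z$ is a back-door adjustment set if and only if $\{X\}\cup(\mathbf P\setminus\mathbf Z)$ d-separates $\mathbf P\cap\mathbf Z$ from $Y$. By (F4) and Lemma 1, this is the same as separation in $\mathcal G^m$. A vertex of $\mathbf Z\cap r(\mathbf P)$ violates that separation. Conversely, on any violating path, the last vertex in $\mathbf P\cap\mathbf Z$ belongs to $r(\mathbf P)$.

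(b) Suppose that $r(\mathbf P)=r(\mathbf P')$. Either both parental sets contain $Y$, or both effects are the adjustment for this common set by (a). In each case the effects agree.

Suppose that $r(\mathbf P)\ne r(\mathbf P')$. By Lemma 2, $r(\mathbf P\cup\mathbf P')\not\subseteq\mathbf P\cap\mathbf P'$. By symmetry, we may take $Z\in r(\mathbf P\cup\mathbf P')$ with $Z\in\mathbf P\setminus\mathbf P'\subseteq\mathbf N$. Lemma 3 gives a route from $Z$ that meets $\{X\}\cup\mathbf P\cup\mathbf P'$ only in $Z$.

Orient $\mathbf C$ by a perfect ordering beginning with $X,Z$, and take the unit model on $X\to Z$ and this route. Then $\theta_{\mathbf P'}$ has mean $x$, while $\theta_{\mathbf P}$ has mean zero. This also holds when $Z=Y$. □

### A.3 PROOF OF PROPOSITION 2

*Proof.* A *clause* $(V,\mathbf H)$ asserts that $V$ has a child in $\mathbf H$. On $[\mathcal G^*]$, pairwise background knowledge is equivalent to a set of clauses computable in polynomial time (Fang et al., 2025, Section 3.1 of the arXiv version).

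Discard a clause if $\mathbf H$ contains a child of $V$ in $\mathcal G^*$. Otherwise replace $\mathbf H$ by $\mathbf H\cap ne(V,\mathcal G^*)$. Each clause now concerns one chain component, so only $\mathbf C$ matters for $\mathcal P$.

Say that $V\in\mathbf C$ *may follow* $\mathbf I\subseteq\mathbf C\setminus\{V\}$ if its neighbors in $\mathbf I$ form a clique and no clause $(V,\mathbf H)$ has $\mathbf H\subseteq\mathbf I$. This property is preserved when $\mathbf I$ shrinks. An ordering of $\mathbf C$ is *admissible* if each vertex may follow the set of its predecessors. By (F1) and (F3), the admissible orderings induce exactly the orientations of $\mathbf C$ occurring in $\mathcal D$.

Let $\sigma,\sigma'$ be admissible. Rearranging an initial segment of $\sigma$ in the order of $\sigma'$ gives another admissible ordering. Indeed, a vertex in the segment now has a subset of its $\sigma'$-predecessors, and every other vertex keeps its $\sigma$-predecessors.

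(a) Rearrange the segment of $\sigma$ ending at $X$. The predecessors of $X$ become those common to $\sigma$ and $\sigma'$. Hence $\mathcal P$ is closed under intersection.

To compute $\langle\mathbf S\rangle$, we may assume $\mathbf S\subseteq\Pi\cup\mathbf N$. We use sink elimination in the manner of Dor & Tarsi (1992) and Fang et al. (2025). Start with $\mathbf I=\mathbf C$, and repeatedly delete a vertex outside $\mathbf S\cup\{X\}$ that may follow the rest of $\mathbf I$. Let $\mathbf I$ denote the final set.

In any admissible ordering, the last vertex of $\mathbf I$ may follow the rest of $\mathbf I$, so it lies in $\mathbf S\cup\{X\}$. If that ordering has parental set $\mathbf P\supseteq\mathbf S$, this last vertex must be $X$. Then $X$ may follow $\mathbf I\setminus\{X\}$, and $\Pi\cup(\mathbf I\cap\mathbf N)\subseteq\mathbf P$.

Conversely, suppose that $X$ may follow $\mathbf I\setminus\{X\}$. List $\mathbf I\setminus\{X\}$ as in any admissible ordering, then $X$, then the deleted vertices in reverse order of deletion. This ordering is admissible and has parental set $\Pi\cup(\mathbf I\cap\mathbf N)$, which is therefore $\langle\mathbf S\rangle$.

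(b) Let $\sigma$ realize $\mathbf P_0$. Both $Z$ and $Z'$ come after $X$, say with $Z$ before $Z'$. Rearrange the segment ending at $Z$ by an admissible ordering in which $Z$ precedes $X$. The resulting parental set contains $Z$ but not $Z'$.

(c) The first equality follows from the definition of $\mathcal H$. For the second, we use Theorem 1 of Fang & He (2020). For $\mathbf S\subseteq ne(X,\mathcal H)$, it states that $\mathbf P_0\cup\mathbf S\in\mathcal P$ if and only if $\mathbf S$ is a clique and every vertex adjacent to $X$ with a directed edge into $\mathbf S$ in $\mathcal H$ lies in $\mathbf P_0\cup\mathbf S$.

Let $\mathbf P=\mathbf P_0\cup\{Z\}\cup pa(Z,\mathcal H)$. Each parent of $Z$ is adjacent to $X$, since otherwise $Z\to X$ would be forced. Acyclicity then gives $\mathbf P\subseteq\mathbf P_Z$. Thus $\mathbf S=\mathbf P\setminus\mathbf P_0$ is a clique in $ne(X,\mathcal H)$.

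Let $U$ be adjacent to $X$, with $U\to V\in\mathbf S$ in $\mathcal H$. If $V=Z$, then $U\in\mathbf P$. Otherwise $U\to V\to Z$. Acyclicity gives $U\in\mathbf P_Z$, so $U$ is adjacent to $Z$ by (F1), and $U\to Z$ is forced. Again $U\in\mathbf P$. Hence $\mathbf P\in\mathcal P$, and $\mathbf P=\mathbf P_Z$. □

### A.4 PROOF OF THEOREM 1

*Proof.* If $Z\in r(\mathbf P)$ with $\mathbf P\in\mathcal W$, then $Z\neq Y$ and $Z\in\mathbf P_Z\subseteq\mathbf P$. Lemma 2 gives $Z\in\mathbf R$. Conversely, if $Z\in\mathbf R$, then $r(\mathbf P_Z)\neq\{Y\}$, so $\mathbf P_Z\in\mathcal W$. Thus $\mathbf R=\bigcup_{\mathbf P\in\mathcal W}r(\mathbf P)$.

By Proposition 1(a), statements (1) and (2) are each equivalent to $\mathbf Z\cap\mathbf R=\emptyset$. So is (3), by the definition of $\mathbf R$. This also identifies the unique maximal set. The version for neighbors follows from Lemma 3. □

### A.5 PROOF OF THEOREM 2

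*Proof.* Some $\mathbf P\in\mathcal P$ has a vertex $U_0\in r(\mathbf P)\setminus\mathbf P_0$. Otherwise, Lemma 2 and Proposition 1(b) would make every possible effect equal to $\theta_{\mathbf P_0}$. The vertex $U_0$, which may be $Y$, lies in $\mathbf N$ and has a route avoiding $\{X\}\cup\mathbf P_0$. By (F1), it is adjacent to all of $\mathbf P_0$. Hence $\mathbf P_0=r(\mathbf P_0)\subseteq\mathbf R$.

*Necessity.* Condition (2) is immediate. For (1), let $Z\in\mathbf R$ not be a gate. Then some $U\in\mathbf N$ is adjacent to $Z$ and has a route avoiding $\{X\}\cup\mathbf P_Z$. For $Z\in\mathbf P_0$, take $U=U_0$. Otherwise, use Definition 3 and Lemma 3.

Choose a perfect ordering beginning with $Z,X,U$, omitting $Z$ if $Z\in\Pi$. Let $\alpha$ be $Z\to U$, let $\beta$ be $X\to U$, and let $\gamma$ be the route. By Lemma 4, no set omitting $Z$ determines $\theta_{\mathbf P_Z}$.

*Sufficiency.* Let $\mathbf P\in\mathcal W$. If $r(\mathbf P)\subseteq\mathbf M$, then $\mathbf M$ adjusts for $\theta_{\mathbf P}$. Otherwise, by (1), $r(\mathbf P)$ contains a gate $Z\notin\mathbf M$.

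A vertex of $r(\mathbf P)\setminus\mathbf P_Z$ would be a common neighbor of $Z$ and $X$ with a route avoiding $\{X\}\cup\mathbf P_Z$. This is impossible for a gate, so $r(\mathbf P)\subseteq\mathbf P_Z\subseteq\mathbf P$. Lemma 2 and Proposition 1(b) give $\theta_{\mathbf P}=\theta_{\mathbf P_Z}$, and (2) applies. Both directions hold for both versions of the theorem. □

### A.6 PROOF OF THEOREM 3

*Proof.* The set $\mathbf R$ is adjustment sufficient. If there is no gate, Theorem 2 completes the proof. So assume that there are $g\geq1$ gates. Write $(*)$ for the condition that every partially directed path from $X$ to $Y$ in $\mathcal G^*$ meets $\mathbf R$.

*Step 1: a property of gates.* Let $Z$ be a gate and $Z\in\mathbf P\in\mathcal P$. We claim that $Z$ has no neighbor in a connected component of $\mathbf C\setminus(\mathbf P\cup\{X\})$ that meets both $\mathbf T$ and $\mathbf N$.

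Otherwise, take a shortest path that starts at $Z$, continues inside that component, and ends at one of its vertices $U\in\mathbf N$. Together with $X$, this path forms a chordless cycle. By chordality, $U$ is adjacent to $Z$. Since the component meets $\mathbf T$, the vertex $U$ has a route avoiding $\{X\}\cup\mathbf P$. As $\mathbf P_Z\subseteq\mathbf P$, this contradicts Definition 3.

*Step 2: a family of paths.* For each gate $Z$, fix a route $\rho_Z$ from $Z$ that meets $\{X\}\cup\mathbf P_Z$ only in $Z$. By Step 1, it meets $\{X\}\cup\Pi\cup\mathbf N$ only in $Z$. In particular, $Y\notin\mathbf N$.

If $(*)$ fails, also fix a route from $X$ avoiding $\mathbf R$, and let $\rho_0$ be this route with $X$ removed. By chordlessness, only the first vertex of $\rho_0$ can lie in $\mathbf N$. If that vertex were a possible parent, $\rho_0$ would show that it belongs to $\mathbf R$. So $\rho_0$ contains no possible parent.

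For every path $\rho$ in this family, $X$ followed by $\rho$ is a route.

*Step 3: lower bounds.* Let $\mathbf M$ be sufficient. Map each path in the family to its first vertex in $\mathbf M\cup\{Y\}$. We show that this map is injective.

Suppose that two paths have the same image. By Proposition 2(b) and Step 2, we can name them $\rho_Z$ and $\rho$ so that $\rho$ avoids $\mathbf P_Z$. Choose a perfect ordering beginning with $Z,X$. In the resulting DAG, $\rho_Z$ is directed, and so is $X$ followed by $\rho$.

By acyclicity, the common vertices of $\rho_Z$ and $\rho$ occur in the same order on both. Let $W$ be the first. Then $W\notin\{Z,X\}$. Since $W$ comes no later than the common image, no vertex before $W$ on either path lies in $\mathbf M$. Let $\alpha$ and $\gamma$ be the parts of $\rho_Z$ up to and from $W$, and let $\beta$ be $X$ followed by $\rho$ up to $W$. Lemma 4 shows that $\mathbf M$ does not determine $\theta_{\mathbf P_Z}$, a contradiction.

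By Theorem 2, $\mathbf M$ contains the $|\mathbf R|-g$ retained vertices that are not gates. None of them lies on a path of the family. Counting the images in $\mathbf M\cup\{Y\}$ gives $|\mathbf M|\ge|\mathbf R|-1$. If $(*)$ fails, there are $g+1$ paths, and so $|\mathbf M|\ge|\mathbf R|$.

Now let $\mathbf M$ be adjustment sufficient, and suppose that some $\rho_Z$ has image $Y$. In the unit model on $Z\to X$ and $\rho_Z$, the set $\mathbf M$ is independent of $(X,Y)$. Every adjustment within $\mathbf M$ therefore has mean $x/2$, whereas $\theta_{\mathbf P_Z}$ has mean zero. This contradiction shows that the images of all $g$ paths $\rho_Z$ lie in $\mathbf M$, which proves (a).

*Step 4: saving one covariate.* Assume $(*)$, and fix a gate $Z$. We show that $\mathbf R\setminus\{Z\}$ determines every $\theta_{\mathbf P}$. By Proposition 1(a), only sets $\mathbf P\in\mathcal W$ with $Z\in\mathbf P$ need attention.

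Let $\mathbf B$ be the union of the components of $\mathbf C\setminus(\mathbf P\cup\{X\})$ that meet both $\mathbf T$ and $\mathbf N$. Put
$$\mathbf W=(\mathbf R\cap\mathbf P)\setminus\{Z\},\qquad\mathbf U=\mathbf R\cap\mathbf B.$$
By Theorem 2, $\Pi\subseteq\mathbf W$. We claim that every $f\in\mathcal F$ satisfies
$$Z\perp\!\!\!\perp\mathbf U\mid X,\mathbf W\qquad\text{and}\qquad X\perp\!\!\!\perp Y\mid Z,\mathbf W,\mathbf U.\tag{1}$$

A vertex of $\mathbf P\cap\mathbf C$ with a neighbor in $\mathbf B$ lies in $r(\mathbf P)\subseteq\mathbf R$, and it differs from $Z$ by Step 1. So $\{X\}\cup(\mathbf W\cap\mathbf C)$ separates $Z$ from $\mathbf B$ within $\mathbf C$. By (F1) and (F3), the density of $\mathbf C$ given $\Pi$ factorizes over the cliques of $\mathbf C$. This gives the first independence.

If the second fails, then (F4) and Lemmas 1 and 3 give a route from $X$ that avoids $(\mathbf R\cap\mathbf P)\cup\mathbf U$. By $(*)$, it contains some $V\in\mathbf R$, and necessarily $V\notin\mathbf P$. By chordlessness, $V$ is its second vertex and its only vertex in $\mathbf N$. The route therefore avoids $\mathbf P$, so $V\in\mathbf B$. Then $V\in\mathbf U$, a contradiction. This proves (1).

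We finish with a conditional form of the front-door argument (Pearl, 2009). The set $\mathbf W\cup\{Z\}$ is a back-door adjustment set by Proposition 1(a). Hence (1) gives
$$\theta_{\mathbf P}(f)=\iint f(\mathbf w)f(\mathbf u\mid x,\mathbf w)\left[\int f(y\mid\mathbf u,\mathbf w,z)f(z\mid\mathbf w)\,dz\right]d\mathbf u\,d\mathbf w.$$
Also by (1),
$$f(y\mid x',\mathbf u,\mathbf w)=\int f(y\mid\mathbf u,\mathbf w,z)f(z\mid x',\mathbf w)\,dz.$$
Thus the bracket equals $\int f(y\mid x',\mathbf u,\mathbf w)f(x'\mid\mathbf w)\,dx'$. The resulting formula involves only $X$, $Y$ and $\mathbf R\setminus\{Z\}$. □

### A.7 PROOF OF PROPOSITION 3

*Proof.* We reduce from minimum vertex cover. Let $\Gamma$ be a graph with at least one edge. For each vertex $i$ and each edge $ij$ of $\Gamma$, introduce
$$X-S_i\to U_i\to Y,\qquad W_i\to U_i,\qquad W_i\to E_{ij}\leftarrow W_j,\qquad E_{ij}\to Y.$$
Every directed edge lies in a v-structure, and the undirected star can be oriented away from any of its vertices without creating one. So this is a CPDAG, with possible parental sets $\emptyset$ and the singletons $\{S_i\}$. Give each $S_i$ and $W_i$ cost one, and all other vertices cost zero.

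Given a vertex cover $J$, take all $U_i$, all $E_{ij}$, and the $W_i$ with $i\in J$. The cost is $|J|$. The empty parental set needs no adjustment. For the parental set $\{S_i\}$, the set $\{U_i,W_i\}$ is a back-door adjustment set. So is the set consisting of $U_i$ and all $E_{ij},W_j$ with $j$ adjacent to $i$. At least one of the two is available.

Conversely, suppose that a feasible set contains none of $S_i,W_i,S_j,W_j$ for some edge $ij$. Consider a back-door adjustment set within it for the parental set $\{S_i\}$. It excludes $U_j$, which is a descendant of $X$. It must contain $U_i$, to block $X\leftarrow S_i\to U_i\to Y$. It must then contain $E_{ij}$, to block $X\leftarrow S_i\to U_i\leftarrow W_i\to E_{ij}\to Y$. But now
$$X\leftarrow S_i\to U_i\leftarrow W_i\to E_{ij}\leftarrow W_j\to U_j\to Y$$
is open, a contradiction. Hence the indices $i$ for which $S_i$ or $W_i$ is chosen form a vertex cover, whose size is at most the cost. □

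### A.8 PROOF OF THEOREM 4

*Proof.* The polynomial bound follows from Proposition 2(a) and the definition of $\mathbf R$.

For the linear bound, find $\mathbf A$, $\mathbf C$ and $\mathbf T$ by graph searches. Then find $r(\mathbf P_0)$ by one search from $Y$. To avoid constructing $\mathcal G^m$, give each vertex of $\mathbf A$ an auxiliary vertex joined to all its parents in $\mathcal G^*$, and use it in place of the edges added between these parents.

For a clique $\mathbf K\subseteq\mathbf C$, let $\partial\mathbf K$ be the set of $V\in\mathbf K$ having a path in $\mathbf C$ to $\mathbf T$ that meets $\mathbf K$ only in $V$. For $Z\in ne(X,\mathcal H)$, put $\mathbf K_Z=(\mathbf P_Z\cap\mathbf C)\cup\{X\}$. By Lemma 3, $Z\in r(\mathbf P_Z)$ if and only if $Z\in\partial\mathbf K_Z$. Each $\mathbf K_Z$ is a clique containing $Z$, so Proposition 2(c) lists all of them in $O(n+m)$ time. It remains to evaluate $\partial\mathbf K$ in $O(|\mathbf K|)$ time after linear preprocessing.

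For cliques $\mathbf K\subseteq\mathbf Q$ in any graph,
$$\partial\mathbf K=\begin{cases}\partial\mathbf Q,&\partial\mathbf Q\subseteq\mathbf K,\\ \mathbf K,&\text{otherwise}.\end{cases}\tag{2}$$
The first case is proved as in Lemma 2. In the second, every vertex of $\mathbf K$ is adjacent to a vertex of $\partial\mathbf Q\setminus\mathbf K$.

Run maximum cardinality search on $\mathbf C$. Let the bag $\mathbf Q_j$ consist of vertex $j$ and its earlier neighbors, and attach it to the bag of the latest such neighbor. This is the standard tree decomposition of a chordal graph. Its bags are cliques, and its bags and separators $\mathbf S_{ij}=\mathbf Q_i\cap\mathbf Q_j$ have total size $O(n+m)$. Every clique lies in the bag of its last vertex. By (2), it suffices to compute all $\partial\mathbf Q_j$, since the inclusion in (2) can be tested in $O(|\mathbf K|)$ time by comparing sizes first.

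We use the two-pass message schedule of Shafer & Shenoy (1990). For a tree edge $ij$, let $\mu_{ij}$ be $\partial\mathbf S_{ij}$ computed in the subgraph induced by the bags on the side of $i$. A path that leaves $\mathbf Q_j$ and does not return stays within one branch of the tree. Therefore
$$\partial\mathbf Q_j=(\mathbf T\cap\mathbf Q_j)\cup\bigcup_i\mu_{ij}.\tag{3}$$
Let $\mathbf L_{jk}$ be the same union with $\mu_{kj}$ omitted. By the same argument and (2), $\mu_{jk}=\mathbf L_{jk}$ if $\mathbf L_{jk}\subseteq\mathbf S_{jk}$, and $\mu_{jk}=\mathbf S_{jk}$ otherwise. This gives all messages toward the root in linear time.

On the return pass, count at each bag $j$ how many terms of (3) contain each vertex. Since $\mu_{kj}\subseteq\mathbf S_{jk}$, we have $\mathbf L_{jk}\subseteq\mathbf S_{jk}$ exactly when $\partial\mathbf Q_j\subseteq\mathbf S_{jk}$. In that case, $\mathbf L_{jk}$ is $\partial\mathbf Q_j$ without the members of $\mu_{kj}$ whose count is one. Each outgoing message thus costs $O(|\mathbf S_{jk}|)$, and the total time is $O(n+m)$. □

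### A.9 PROOF OF THEOREM 5

*Proof.* For $\mathbf P\in\mathcal P$, we have $r(\mathbf P)\subseteq\langle r(\mathbf P)\rangle\subseteq\mathbf P$. By Lemma 2, $\langle r(\mathbf P)\rangle$ is reduced and has the same value of $r$. By Proposition 1(b), each distinct effect therefore corresponds to exactly one reduced set.

Let $\mathbf P$ be reduced, and let $\mathbf P'\in\mathcal P$ be a proper subset. By minimality of $\langle r(\mathbf P)\rangle$, there is $Z\in r(\mathbf P)\setminus\mathbf P'$. This vertex lies in $\mathbf C$, so it is adjacent to every vertex of $\mathbf P'$ by (F1). It also has a path to $Y$ in $\mathcal G^m$ avoiding $\{X\}\cup\mathbf P'$. Hence $r(\mathbf P')=\mathbf P'$, and $\mathbf P'$ is reduced.

Starting from $\mathbf P_0$, repeatedly add a missing vertex of $\mathbf P$ and apply $\langle\cdot\rangle$. All sets obtained lie within $\mathbf P$, so they are reduced, and the last is $\mathbf P$. Thus the algorithm queues every reduced set exactly once, and queues no other set.

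Between two reports, it performs $O(n)$ evaluations of $r$ and $\langle\cdot\rangle$, and $O(n)$ lookups in a trie of the sets already queued. Each takes polynomial time. The reported formulas are correct by Proposition 1(a), and their covariates lie in $\mathbf R$ by Theorem 1. □
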